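\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\sys}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\FO}{\ensuremath{\mathbf{FO}\Lambda}}
\newcommand{\FODEL}{\ensuremath{\mathbf{FODEL}\text{-}\Lambda}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{An Elementary Completeness Proof for\\ First-Order Dynamic Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Kishida's theorem that first-order dynamic epistemic logic, over \sys{K}, \sys{S4} or \sys{S5}, is sound and complete for Kripke-sheaf models with pullback updates.
A pullback update leaves the first-order structure at each world unchanged, and this observation replaces all the category theory in the original proof.
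The static completeness theorem, which that proof imports, is proved here as well.
Fibers are nonempty, preconditions are sentences, and each event has finitely many successors.
For \sys{S4} and \sys{S5}, the relations on worlds, individuals and events are preorders and equivalence relations, respectively.
The calculus contains either the composition axiom or the replacement rule for dynamic operators; with neither, it is incomplete.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Dynamic epistemic logic} (DEL) describes what agents learn from events by transforming one Kripke model into another \cite{bms98,dhk07}.
Since much of what they learn concerns individuals, it is natural to ask for a first-order version.
Kishida \cite{kis17} supplied one, in which the individuals form a Kripke sheaf over the worlds and an event model acts on the sheaf by pullback.
His main result (Theorem~4 there) axiomatizes this semantics by first-order modal logic, the reduction axioms of propositional DEL, and one further axiom for the quantifier.

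Our goal is an elementary proof of that result.
The original argument passes through dualities between relations and modal operators, initial lifts, the Beck--Chevalley condition, and the stability of bounded morphisms under pullback.
It then takes the completeness of the static logic from \cite{gss09}.
We start instead from one observation:
\emph{an update changes the worlds and their accessibility relation, but only copies the structures at the worlds and the maps between them.}
Once the update is written in this way, it is a model by definition, and its axioms can be checked at one world at a time.
One structural induction eliminates the dynamic operators, and one Henkin construction covers the three static logics.

As in \cite{kis17}, fibers are nonempty and preconditions are sentences.
We also spell out three conventions that the original statement leaves implicit.
Each event has finitely many successors, so that the reduction axiom for $\Box$ is a formula.
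For \sys{S4} and \sys{S5}, the frame conditions apply to individuals and events as well as to worlds.
And the propositional apparatus includes one of the two usual principles for nested dynamic operators, composition or replacement.
Our proof covers both choices, and we show that they cannot both be omitted.

Section~\ref{sec:sheaves} describes the semantics fiber by fiber.
Section~\ref{sec:axioms} proves soundness and reduction, and these two sections together replace the argument of \cite{kis17}.
Section~\ref{sec:completeness} proves static completeness and concludes with the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:connections} compares the proof with earlier ones, and Section~\ref{sec:conclusion} notes its limits.
Auxiliary results of a standard kind are labeled ``Facts'', with credit given in footnotes.
All of them are proved here.

\section{A Fiberwise Look at Kripke Sheaves}\label{sec:sheaves}

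Fix any first-order signature, with or without equality; function symbols, including constants, are allowed.
Let $\Lambda$ be \sys{K}, \sys{S4} or \sys{S5}.
We display a single operator $\Box$.
For several agents, index $\Box$, the accessibility relations and the maps $\tau$ below by agents; every step then applies to each index separately.

\subsection{Sheaves as Families of Structures}\label{sec:sheaves.static}

\begin{definition}\label{def:model}
A \emph{model} $\M$ consists of
\begin{itemize}
\item a Kripke frame $(X,R)$;
\item for each $w\in X$, a classical structure $M_w$ with nonempty domain $D_w$;
\item whenever $wRv$, a \emph{transition map} $\tau_{wv}:D_w\to D_v$ that commutes with the interpretations of the function symbols.
\end{itemize}
Every model is a \sys{K}-model.
It is an \sys{S4}-model if $R$ is a preorder, $\tau_{ww}$ is the identity, and $\tau_{vu}\circ\tau_{wv}=\tau_{wu}$ whenever $wRvRu$.
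It is an \sys{S5}-model if, in addition, $R$ is symmetric.
\end{definition}

Truth is defined at pairs $(w,g)$, where $g$ assigns elements of $D_w$ to the variables.
Atoms, $\lnot$, $\wedge$ and $\forall$ have their classical clauses in $M_w$, and
\begin{equation}\label{eq:box}
\M,w,g\models\Box\varphi
\iff
\M,v,\tau_{wv}\circ g\models\varphi\ \text{ for all $v$ with $wRv$.}
\end{equation}
The other connectives, $\exists$ and $\Diamond$ are abbreviations.

These are exactly the Kripke-sheaf models of \cite[Definitions 1 and 2]{kis17}.
There, a sheaf is a surjective bounded morphism $\pi:(D,R_D)\to(X,R)$ such that each individual has at most one successor in each fiber $D_v=\pi^{-1}(v)$.
Being a bounded morphism means that edges of $R_D$ lie over edges of $R$, and that each $a\in D_w$ has at least one successor in $D_v$ when $wRv$.
So $\pi$ is a sheaf just when $R_D$ is the union of the graphs of maps $\tau_{wv}:D_w\to D_v$, one for each edge $wRv$.
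In the $n$-fold fibered product, the successors of a tuple $\bar a\in D_w^n$ are then the tuples $\tau_{wv}(\bar a)$.
Hence the required monotonicity of function symbols is commutation with $\tau$, and the clause for $\Box$ is \eqref{eq:box}.
Our conditions for \sys{S4} (or \sys{S5}) say that $R$ and $R_D$ are both preorders (or both equivalence relations).%
\footnote{A condition on $R$ alone would not be sound.
Over one reflexive world, let $\tau$ swap two individuals, of which exactly one satisfies $F$.
Then $\Box Fx\to Fx$ fails.}

\subsection{Pullback Update}\label{sec:sheaves.update}

An \emph{event model} is a frame $(E,R_E)$, in which each event has finitely many successors, with a sentence $\Pre(e)$ for each $e\in E$.
When $\Lambda$ is \sys{S4} or \sys{S5}, we take $R_E$ to be a preorder or an equivalence relation, respectively.
The dynamic language adds formulas $[E,e]\varphi$, with $\langle E,e\rangle$ short for $\lnot[E,e]\lnot$.
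Formulas and event models are generated together.
Thus preconditions may contain dynamic operators, and in inductions all the preconditions of $E$ count as subformulas of $[E,e]\varphi$.
Substitution passes through $\Box$ and $[E,e]$ and leaves preconditions alone.
A formula without dynamic operators is \emph{static}.

\begin{definition}\label{def:update}
The worlds of the \emph{update} $\M\otimes E$ are the pairs $(w,e)$ such that $\Pre(e)$ is true at $w$ under all assignments; there may be none.
We put $(w,e)R(v,e')$ iff $wRv$ and $eR_Ee'$, and
\begin{equation}\label{eq:copy}
M_{(w,e)}=M_w,\qquad \tau_{(w,e)(v,e')}=\tau_{wv}.
\end{equation}
The formula $[E,e]\varphi$ is true at $(w,g)$ iff either $(w,e)$ is not a world of $\M\otimes E$, or $\M\otimes E,(w,e),g\models\varphi$.
\end{definition}

By \eqref{eq:copy}, $\M\otimes E$ is a model.
It is a $\Lambda$-model if $\M$ is, since its frame is a subframe of the product of two frames of the required kind, and the equations for $\tau$ are inherited.

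This is the pullback update of \cite[Section 4.3]{kis17}.
The individuals over $(w,e)$ are there the pairs $(a,e)$ with $a\in D_w$.
Function and relation symbols act on the first coordinate, and $(a,e)$ is related to $(b,e')$ iff $aR_Db$ and $eR_Ee'$.
The operator $[E,e]$ is the box of the partial map $\bar a\mapsto(\bar a,e)$, defined where $\Pre(e)$ holds.
Erasing the tag $e$ from individuals gives Definition~\ref{def:update}.
The remaining clauses of that semantics concern vacuous variables and substitution, and they are the content of the next fact.

\begin{fact}\label{fact:subst}
The truth of $\varphi$ at $(w,g)$ depends only on the values of $g$ at the free variables of $\varphi$.
If the terms $\bar t$ are free for $\bar x$ in $\varphi$, and $\bar t^{\,g}$ lists their values in $M_w$, then
\[
\M,w,g\models\varphi[\bar t/\bar x]\iff\M,w,g[\bar x\mapsto\bar t^{\,g}]\models\varphi .
\]
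\end{fact}

\begin{proof}
Both claims follow by induction on $\varphi$, for all models at once.
The classical cases are the usual ones.
For $\Box$, use \eqref{eq:box} and the equation $\tau_{wv}(t^g)=t^{\tau_{wv}\circ g}$, which holds because $\tau_{wv}$ commutes with function symbols.
For $[E,e]$, whether $(w,e)$ is a world does not depend on $g$, and each term has the same value at $(w,e)$ as at $w$.
\end{proof}

In particular, for any $g$, the pair $(w,e)$ is a world of the update iff $\M,w,g\models\Pre(e)$.
We call a formula \emph{$\Lambda$-valid} if it is true at all pairs $(w,g)$ in all $\Lambda$-models.

\section{A Fiberwise Look at the Reduction Axioms}\label{sec:axioms}

\subsection{The Calculus and Its Soundness}\label{sec:axioms.soundness}

The static logic \FO{} has the axioms and rules of $\Lambda$, including tautologies, modus ponens and necessitation, together with those of classical quantification:
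$\forall x\varphi\to\varphi[t/x]$, and the rule from $\psi\to\varphi$ to $\psi\to\forall x\varphi$ for $x$ not free in $\psi$.
With equality it also has $t=t$ and Leibniz's law $s=t\to(\varphi[s/x]\to\varphi[t/x])$.
Substituted terms must be free for $x$.

The calculus \FODEL{} has these schemes for the whole dynamic language, and the following reduction axioms, where $p$ is atomic.
\begin{align*}
[E,e]p&\leftrightarrow(\Pre(e)\to p)\tag{R1}\\
[E,e]\lnot\varphi&\leftrightarrow(\Pre(e)\to\lnot[E,e]\varphi)\tag{R2}\\
[E,e](\varphi\wedge\psi)&\leftrightarrow([E,e]\varphi\wedge[E,e]\psi)\tag{R3}\\
[E,e]\Box\varphi&\leftrightarrow\Bigl(\Pre(e)\to\Box\textstyle\bigwedge_{eR_Ee'}[E,e']\varphi\Bigr)\tag{R4}\\
[E,e]\forall x\varphi&\leftrightarrow\forall x[E,e]\varphi\tag{R5}
\end{align*}
It also has at least one of the following.
\begin{gather*}
\text{From }\varphi\leftrightarrow\psi\text{ infer }[E,e]\varphi\leftrightarrow[E,e]\psi.\tag{RE}\\
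[E,e][F,f]\varphi\leftrightarrow[E;F,(e,f)]\varphi\tag{Comp}
\end{gather*}
Here $E;F$ is the product frame $E\times F$, with $\Pre(e,f)=\langle E,e\rangle\Pre(f)$.%
\footnote{Wang and Cao \cite{wc13} showed, for public announcements, that reduction axioms alone do not suffice.
The same holds here.
Translate formulas into static ones by a map $r$ that fixes atoms, commutes with the static operators, follows (R1)--(R5) from left to right, and sends every $[E,e][F,f]\varphi$ to $\bot$.
This map commutes with substitution and introduces no free variables.
So it preserves the axioms and rules of \FO{}, and it turns (R1)--(R5) into tautologies.
Without (RE) and (Comp), every theorem therefore has a $\Lambda$-valid translation.
But $[E,e][E,e]\top$ is valid and translates to $\bot$.}

\begin{theorem}\label{thm:sound}
Every theorem of \FODEL{} is $\Lambda$-valid.
\end{theorem}

\begin{proof}
The quantifier and equality principles are sound by Fact~\ref{fact:subst}.
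By \eqref{eq:box}, $\Box$ is the ordinary Kripke box for the relation that links $(w,g)$ to $(v,\tau_{wv}\circ g)$ when $wRv$.
This relation is a preorder in \sys{S4}-models and an equivalence relation in \sys{S5}-models, so the principles of $\Lambda$ are sound.

If $\Pre(e)$ is false at $w$, both sides of each of (R1)--(R5) are true there.
If it is true, then for all $\chi$ and $g$, the formula $[E,e]\chi$ holds at $(w,g)$ iff $\chi$ holds at $((w,e),g)$.
Since $M_{(w,e)}=M_w$, this gives (R1), (R2), (R3) and (R5).
Both sides of (R4) then say that $\varphi$ holds at $((v,e'),\tau_{wv}\circ g)$ for all worlds $(v,e')$ with $wRv$ and $eR_Ee'$.

The rule (RE) is sound because updates of $\Lambda$-models are $\Lambda$-models.
For (Comp), $((w,e),f)$ is a world of $(\M\otimes E)\otimes F$ iff $\langle E,e\rangle\Pre(f)$ holds at $w$, that is, iff $(w,(e,f))$ is a world of $\M\otimes(E;F)$.
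This rebracketing preserves accessibility, structures and transition maps, so it is an isomorphism of the two models.
\end{proof}

\subsection{Reduction}\label{sec:axioms.reduction}

Call a formula \emph{reducible} if \FODEL{} proves it equivalent to a static formula.
Call an event model reducible if all its preconditions are.

\begin{fact}\label{fact:reduction}
Every formula is reducible.%
\footnote{The method of reduction goes back to \cite{pla89,bms98}.
See Section~\ref{sec:connections} for precedents of this induction.}
\end{fact}

\begin{proof}
Reducible formulas are closed under $\lnot$, $\wedge$, $\Box$ and $\forall x$, since these operators respect provable equivalence.
Call $\varphi$ \emph{good} if it is reducible and so is $[E,e]\varphi$ for every reducible $E$ and every $e\in E$.
Atoms are good by (R1), and good formulas are closed under $\lnot$, $\wedge$, $\Box$ and $\forall x$ by (R2)--(R5).
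In particular, static formulas are good.

To conclude by induction that all formulas are good, let $\varphi=[F,f]\psi$, where $\psi$ and the preconditions of $F$ are good.
Then $F$ is reducible, so $\varphi$ is provably equivalent to some static $\varphi'$.
Let $E$ be reducible.
With (RE), $[E,e]\varphi$ is equivalent to $[E,e]\varphi'$, which is reducible because $\varphi'$ is good.
With (Comp), it is equivalent to $[E;F,(e,f)]\psi$.
Each precondition $\lnot[E,e']\lnot\Pre(f')$ of $E;F$ is reducible because $\lnot\Pre(f')$ is good.
So $[E;F,(e,f)]\psi$ is reducible because $\psi$ is good.
\end{proof}

\section{Application: Completeness}\label{sec:completeness}

Until Subsection~\ref{sec:completeness.del}, all formulas are static and $\vdash$ means provability in \FO{}.
Since we shall refute one formula at a time, we work in a finite part of the signature, with finitely many agents.

\subsection{Witnesses}\label{sec:completeness.witnesses}

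Choose countably infinite sets of new constants $C_0\subseteq C_1\subseteq\cdots$.
For \sys{K} and \sys{S4}, let each $C_{n+1}\setminus C_n$ be infinite.
For \sys{S5}, let all the $C_n$ be equal.
A derivation remains a derivation when a new constant is replaced throughout by a fresh variable.
So the new constants yield no new theorems in the old signature, and
\begin{equation}\label{eq:constants}
\text{if }\vdash\chi[c/x]\text{ for a new constant $c$ not in $\chi$, then }\vdash\forall x\chi .
\end{equation}

Let $C$ be one of the $C_n$.
By \emph{$C$-terms} and \emph{$C$-sentences} we mean closed terms and sentences whose new constants lie in $C$.
A set is \emph{consistent} if no finite conjunction of its members is refutable.
A \emph{$C$-world} is a maximal consistent set $w$ of $C$-sentences that contains, along with each $\exists x\varphi$, an instance $\varphi[t/x]$ for some $C$-term $t$.

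Put $w^\Box=\{\gamma\mid\Box\gamma\in w\}$.
By the principles of \sys{K}, this set contains every $C$-sentence that follows from finitely many of its members.
So a $C$-sentence $\theta$ is inconsistent with $w^\Box$ iff $\Box\lnot\theta\in w$.
In other words,
\begin{equation}\label{eq:diamond}
w^\Box\cup\{\theta\}\text{ is consistent}\iff\Diamond\theta\in w .
\end{equation}

\begin{fact}\label{fact:henkin}
A consistent set $\Gamma\cup\{\psi\}$ of $C$-sentences is contained in a $C$-world if either
\begin{itemize}
\item[(a)] infinitely many constants of $C$ are absent from $\Gamma$, or
\item[(b)] $\Lambda=\sys{S5}$ and $\Gamma=w^\Box$ for a $C$-world $w$.%
\footnote{Case (a) is Henkin's construction \cite{hen49}, and case (b) is Thomason's \cite{tho70}; see also \cite{hc96}.
That \sys{S5} proves the Barcan formula is due to Prior \cite{pri56}.}
\end{itemize}
\end{fact}

\begin{proof}
We first show that
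\begin{quote}
$(\ast)$ if a $C$-sentence $\chi\wedge\exists x\varphi$ is consistent with $\Gamma$, then so is $\chi\wedge\varphi[t/x]$ for some $C$-term $t$.
\end{quote}
In case (a), take $c\in C$ absent from $\Gamma$, $\chi$ and $\varphi$.
If $\vdash\gamma\wedge\chi\to\lnot\varphi[c/x]$ for a conjunction $\gamma$ of members of $\Gamma$, then \eqref{eq:constants} gives $\vdash\gamma\wedge\chi\to\forall x\lnot\varphi$, contrary to assumption.

In case (b), put $\theta=\chi\wedge\varphi$.
In \sys{S5} we have $\vdash\theta\to\Box\Diamond\theta$, hence $\vdash\theta\to\Box\exists x\Diamond\theta$, and hence $\vdash\exists x\theta\to\Box\exists x\Diamond\theta$.
Applying $\Diamond$ and the scheme $\Diamond\Box\alpha\to\alpha$ gives $\vdash\Diamond\exists x\theta\to\exists x\Diamond\theta$.
Now $\Diamond\exists x\theta\in w$ by \eqref{eq:diamond}, so $\exists x\Diamond\theta\in w$.
Thus $\Diamond\theta[t/x]\in w$ for some $C$-term $t$, and \eqref{eq:diamond} gives $(\ast)$.

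Next, list the $C$-sentences as $\theta_0,\theta_1,\ldots$, and put $\psi_0=\psi$.
Obtain $\psi_{k+1}$ from $\psi_k$ by conjoining $\theta_k$ if the result is consistent with $\Gamma$, and $\lnot\theta_k$ otherwise.
If we have conjoined $\theta_k=\exists x\varphi$, we also conjoin an instance supplied by $(\ast)$.
Every $\psi_k$ is then consistent with $\Gamma$.
The $C$-sentences implied by some $\psi_k$ form the required $C$-world.
\end{proof}

\subsection{The Canonical Sheaf}\label{sec:completeness.canonical}

Take as worlds all the $C_n$-worlds, for all $n$, each tagged with its set of constants $C_w$.
Put
\[
wRv\iff C_w\subseteq C_v\text{ and }w^\Box\subseteq v .
\]
Let $D_w$ consist of the classes $[t]_w$ of $C_w$-terms, where $s$ and $t$ are identified iff $(s=t)\in w$.
Without equality, no distinct terms are identified.
For function symbols $f$ and relation symbols $F$, define
\[
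f([\bar t]_w)=[f\bar t]_w,\qquad
F([\bar t]_w)\iff F\bar t\in w,\qquad
\tau_{wv}([t]_w)=[t]_v .
\]
The first two are well defined by the equality axioms.
So is the third, because Leibniz's law and $\vdash\Box(s=s)$ give $\vdash s=t\to\Box(s=t)$.
The maps $\tau_{wv}$ commute with function symbols, so we have a model.

It is a $\Lambda$-model.
For \sys{S4} and \sys{S5}, the axioms $\Box\theta\to\theta$ and $\Box\theta\to\Box\Box\theta$ make $R$ reflexive and transitive, and the equations for $\tau$ hold by its definition.
For \sys{S5}, all worlds have the same constants.
If $wRv$ and $\theta\notin w$, then $\Box\lnot\Box\theta\in w$, so $\Box\theta\notin v$.
Thus $vRw$.

\begin{fact}\label{fact:static}
Every $\Lambda$-valid static formula is provable in \FO{}.%
\footnote{This is the result that \cite[Fact 5]{kis17} takes from \cite{gss09}.}
\end{fact}

\begin{proof}
For an assignment $h$ of $C_w$-terms to the variables, let $\varphi^h$ be the sentence obtained by substitution, and let $[h]_w$ be the induced assignment in $D_w$.
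We show by induction on $\varphi$, for all $w$ and $h$, that
\begin{equation}\label{eq:truth}
w,[h]_w\models\varphi\iff\varphi^h\in w .
\end{equation}
The atomic case holds by definition, and the Boolean cases by maximal consistency.
For $\forall$, every element of $D_w$ is the class of a $C_w$-term, and $w$ contains a universal sentence iff it contains all its instances by such terms.

For $\Box\varphi$, note that $\tau_{wv}\circ[h]_w=[h]_v$.
So, with $\theta=\varphi^h$, it suffices to show that $\Box\theta\in w$ iff $\theta\in v$ for all $v$ with $wRv$.
One direction is the definition of $R$.
For the other, suppose that $\Box\theta\notin w$ and $C_w=C_n$.
By \eqref{eq:diamond}, $w^\Box\cup\{\lnot\theta\}$ is consistent.
Fact~\ref{fact:henkin} extends it to a $C_{n+1}$-world $v$, by (a) for \sys{K} and \sys{S4} and by (b) for \sys{S5}.
Then $wRv$ and $\theta\notin v$, which proves \eqref{eq:truth}.

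Now let $\varphi$ be unprovable, and let $h$ assign distinct constants of $C_0$ to the variables.
By \eqref{eq:constants}, $\lnot\varphi^h$ is consistent.
By Fact~\ref{fact:henkin}(a) with $\Gamma=\varnothing$, it belongs to a world, where $\varphi$ fails by \eqref{eq:truth}.

Finally, restore the symbols that were set aside.
Interpret the relation symbols by empty relations, and the function symbols by constant functions with value $[c]_w$, for a fixed $c\in C_0$.
Give any remaining agents the identity relation and identity maps.
The result is a $\Lambda$-model for the full signature that refutes $\varphi$.
\end{proof}

\subsection{The Dynamic Logic}\label{sec:completeness.del}

\begin{theorem}[Kishida]\label{thm:main}
Let $\Lambda$ be \sys{K}, \sys{S4} or \sys{S5}, and let the models and event models be as in Section~\ref{sec:sheaves}.
Then \FODEL{}, with (RE), (Comp) or both, proves exactly the formulas valid in all Kripke-sheaf $\Lambda$-models with pullback updates.
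\end{theorem}

\begin{proof}
Soundness is Theorem~\ref{thm:sound}.
Let $\varphi$ be $\Lambda$-valid.
By Fact~\ref{fact:reduction}, the calculus proves $\varphi\leftrightarrow\varphi'$ for some static $\varphi'$.
Then $\varphi'$ is $\Lambda$-valid by soundness, and so provable by Fact~\ref{fact:static}.
Hence $\varphi$ is provable.
\end{proof}

The restriction on $R_E$ for \sys{S4} and \sys{S5} was needed only for the soundness of (RE).
For the calculus with (Comp) alone, it can be dropped.
Strong completeness also follows, for signatures of any size, if we use the compactness theorem of classical first-order logic.

\begin{corollary}
Every \FODEL{}-consistent set of formulas is true at some pair $(w,g)$ in some $\Lambda$-model.
\end{corollary}

\begin{proof}
By Fact~\ref{fact:reduction} and soundness, we may assume that the formulas are static.
Regard a model as a two-sorted structure of worlds and individuals, with $\pi$, $R$, $R_D$, the relations and the graphs of the functions as primitives.
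Add constants for $w$ and for the values $g(x)$, required to lie over $w$.
Being a $\Lambda$-model, and the truth of a given static formula at $(w,g)$, are then first-order conditions.
Every finite set of these conditions is satisfiable by Theorem~\ref{thm:main}, so compactness applies.
\end{proof}

\section{Connections to Preceding Approaches}\label{sec:connections}

The semantics and the theorem are Kishida's \cite{kis17}, as is the explicit description of the pullback from which we read off \eqref{eq:copy}.
The two proofs differ in what they do with that description.
To see that the update is a sheaf, \cite{kis17} characterizes sheaves by their diagonals and shows, using initial lifts and the modular law, that bounded morphisms are stable under pullback (Fact~4 and Theorems~1 and~2 there).
To see that it respects substitution and quantification, it applies the Beck--Chevalley condition and dualizes (Theorem~3 there).
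Here the first point holds by definition, and the second comes down to the equation $M_{(w,e)}=M_w$.
The categorical development has its own purpose, which is to explain where the update comes from, but the theorem needs none of it.

We claim the shorter route, and not its individual tools.
Presenting a sheaf by fibers and transition maps is standard \cite{gss09}.
Over constant domains, first-order updates that copy the structure at a world appear in \cite{koo07,lar20,ctw21}.
Our canonical model is the familiar one for expanding domains in the cases of \sys{K} and \sys{S4}, and for constant domains in the case of \sys{S5} \cite{tho70,hc96}.
We run the two constructions together through the choice of the sets $C_n$, and take a quotient at each world to handle equality.

Reduction by (Comp) is usually organized by a numerical complexity measure \cite{dhk07}.
Reduction by (RE) works from the inside out and needs no such measure; see \cite{wc13} and \cite[Lemma 11.10]{hol26}.
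Baltag and Smets \cite{bs26} organize a reduction proof around reducible formulas and reducible events, and we follow their terminology.
Quantifying over all reducible event models in the induction hypothesis lets Fact~\ref{fact:reduction} treat both calculi at once, with no measure.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have proved the completeness theorem for first-order DEL from a substitution lemma, a check of the axioms, one reduction induction and a Henkin model.
The dynamic part rests on the fact that an event never changes a fiber.
The argument does not cover preconditions with free variables, for which the existence of $(w,e)$ would depend on the assignment.
Nor does it cover common knowledge, for which reduction already fails in the propositional case \cite{bms98}.
Extending the sheaf semantics in either direction would require further ideas.

\end{document}
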